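# Correlations Of Bounded Order And Delay Need Not Determine A Non-Equilibrium Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field methods reconstruct an asymmetric, synchronously updated Ising network from its stationary magnetizations and its equal-time and one-step-delayed correlations. We show that these data need not determine the couplings, even when they are exact and every spin is observed. Two zero-field networks of four spins can share them, and at zero field four is the minimum. For every $k$ and $T$ we then construct a large, strongly coupled network in which one connection can be made excitatory, absent or inhibitory without changing any pair correlation at any delay, or any correlation of at most $k$ spins within $T$ time steps. In contrast, among zero-field networks whose coupling matrix has operator norm at most $1/10$, the one-step correlations determine the couplings, with a stability constant independent of the size.

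**Introduction.**— The magnetizations and pair correlations of an equilibrium Ising model fix its parameters. An approximate inversion formula therefore approximates a function that is known to exist.

Roudi and Hertz [1] brought such formulas to the kinetic model
$$\Pr(\mathbf s(t+1)\,|\,\mathbf s(t))=\prod_{i=1}^N\frac{e^{s_i(t+1)\theta_i(t)}}{2\cosh\theta_i(t)},\qquad \theta_i=h_i+\sum_jJ_{ij}s_j,\tag{1}$$
where $s_i=\pm1$ and $J$ need not be symmetric. We take the fields $h_i$ constant in time and write $\langle\cdots\rangle$ for averages in the unique stationary state. Put
$$m_i=\langle s_i\rangle,\qquad C_{ij}=\langle\delta s_i(t)\delta s_j(t)\rangle,\qquad D_{ij}=\langle\delta s_i(t+1)\delta s_j(t)\rangle,$$
with $\delta s_i=s_i-m_i$. The naive mean field (nMF) and Thouless-Anderson-Palmer (TAP) rules of [1] use only $m$, $C$ and $D$. So does the rule of Mézard and Sakellariou [2]. The exact algorithm of [1] instead returns to the full record at every iteration.

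Is this return necessary, or would a perfect mean field theory recover $J$ from $m$, $C$ and $D$? These data outnumber the parameters. Moreover, $m$ and $D$ are described as sufficient statistics of the model [3], which is correct for one step taken from a known distribution. The stationary distribution, however, depends on the unknown $J$.

We show that a change of the couplings can be hidden exactly by the change it causes in this distribution. No fixed increase in the order and delay of the correlations removes the problem for all networks. We also prove that it does not arise among weakly coupled zero-field networks.

**Ambiguity and uniqueness results.**— The smallest zero-field example can be written down.

**Theorem 1.** *For all sufficiently large $\beta$ there is a vector $v=\beta(1,1,1)^{\mathsf T}+O(e^{-2\beta})$ such that the two zero-field networks*
$$J^\pm=\begin{pmatrix}\beta B&\pm v\\0&\beta\end{pmatrix},\qquad B=\begin{pmatrix}2&2&3\\2&-3&-2\\-3&2&-2\end{pmatrix}\tag{2}$$
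*have the same $m$, $C$ and $D$. Two distinct zero-field networks with $N\le3$ never do.*

In this example $C$ and $D$ are block diagonal, so nMF reports the three strong connections $\pm v$ as absent.

One might hope to escape by measuring more. We say that $\langle s_{i_1}(t_1)\cdots s_{i_k}(t_k)\rangle$ has *order* $k$ and *span* $\max_j t_j-\min_j t_j$. Our main result is the following.

**Theorem 2.** *Let $k,T$ be positive integers and let $W$ be a finite set of reals. There is a network (1) without self-couplings, with two distinguished spins $x$ and $z$, such that the networks obtained by setting $J_{xz}=w$, $w\in W$, and changing nothing else have*

*(a) the same stationary correlations of order at most $k$ and span at most $T$;*

*(b) the same stationary pair correlations at every delay.*

*Nevertheless, $w$ can be read from a single stationary configuration with probability at least $0.99$.*

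For $W=\{-1,0,1\}$, these correlations reveal neither the presence nor the sign of the connection. The last sentence of the theorem shows that the stationary laws are nonetheless far apart.

In the opposite direction, let $\|\cdot\|$ be the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**Theorem 3.** *For any $N$, two zero-field networks with $\|J\|,\|J'\|\le1/10$ satisfy*
$$\|J-J'\|_F\le\tfrac52\,\|D-D'\|_F .$$

For independent Gaussian couplings of variance $g^2/N$, as in [1], $\|J\|\to2g$. The norm condition then holds with high probability when $g<1/20$.

**Derivation of the four-spin example.**— We first identify what an ambiguity requires. Suppose that two networks share $m$ and $D$, and also the stationary joint law of the spins that feed spin $i$ in either network. The average of $[\theta_i(t)-\theta_i'(t)]s_i(t+1)$ is fixed by $m$ and $D$. Evaluating it in both networks gives
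$$\langle(\theta_i-\theta_i')(\tanh\theta_i-\tanh\theta_i')\rangle=0.\tag{3}$$
Every configuration has positive probability, so $\theta_i\equiv\theta_i'$. At zero field the stationary law is even, and for $N\le3$ an even law is determined by $C$. This proves the last claim of Theorem 1.

Call the spins in (2) $\mathbf x=(x_1,x_2,x_3)$ and $z$. Reversing $z$ turns the process of $J^+$ into that of $J^-$. Since $m=0$, it suffices to make the entries of $C$ and $D$ between $\mathbf x$ and $z$ vanish. From (1),
$$\langle\mathbf x(t)z(t)\rangle=\tanh\beta\,\langle\mathbf x(t)z(t-1)\rangle,\qquad\langle z(t+1)\mathbf x(t)\rangle=\tanh\beta\,\langle z(t)\mathbf x(t)\rangle .$$
So we only need $\langle\mathbf y\rangle=0$, where $\mathbf y(t)=\mathbf x(t)z(t-1)$.

Write $v=\beta\mathbf 1+\lambda$. Under $J^+$, $\mathbf y$ is a Markov chain with local fields
$$\beta(\epsilon_tB\mathbf y+\mathbf 1)+\lambda,$$
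where the $\epsilon_t=z(t)z(t-1)$ are independent signs of mean $\tanh\beta$. Its transition probabilities are analytic in $(\lambda,e^{-2\beta})$ near $(0,0)$. Its eight states are $\pm e_0,\dots,\pm e_3$, with
$$e_0=(1,1,1),\quad e_1=(1,-1,-1),\quad e_2=(-1,1,-1),\quad e_3=(-1,-1,1).$$
The images of these four vectors under $B$ are $(7,-3,-3)$, $(-3,7,-3)$, $(-3,-3,7)$ and $-\mathbf 1$. At $\beta=\infty$ the chain therefore follows the path
$$-e_0\to-e_1\to-e_2\to-e_3\to e_0\to e_1\to e_2\to e_3 .$$
From $e_3$ it jumps to a state with independent components of means $\tanh\lambda_j$. This limiting chain is irreducible, so the stationary law is also analytic near $(0,0)$.

Let $R(\mathbf y)$ be the sum of the states on the path from $\mathbf y$ to $e_3$, endpoints included. Because $\sum_ae_a=0$, the function $R$ is odd, and
$$R(e_0)=0,\quad R(e_1)=-\mathbf 1,\quad R(e_2)=(-2,0,0),\quad R(e_3)=e_3 .$$
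At $\beta=\infty$, $\langle\mathbf y\rangle$ equals the mean of $R$ after the jump divided by the mean return time to $e_3$. It vanishes at $\lambda=0$.

At that point the $\lambda_j$-derivative of the numerator is $\frac14\sum_a(e_a)_jR(e_a)$. For $j=1,2,3$ this gives
$$\tfrac12(1,0,-1),\qquad\tfrac12(0,1,0),\qquad\tfrac12(1,0,1).$$
These vectors are independent. The implicit function theorem yields a solution $\lambda=O(e^{-2\beta})$ of $\langle\mathbf y\rangle=0$, which proves Theorem 1. ∎

**Construction for arbitrary order.**— The network of Theorem 2 consists of a feed-forward *core*, which contains the connection $w$, and a *controller*, which supplies the inputs of the core. The controller estimates $w$ from past activity and chooses an input distribution that cancels its effect on low-order correlations. It stores what it knows in products of many spins. We may assume $k\ge2$ and $T\ge4$.

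*The core.* Let $d=2k+1$. Take $d+1$ complete $d$-ary trees, with leaves at level $0$ and roots $r_1,\dots,r_d,z$ at level $T$. The leaves carry inputs $y\in\{\pm1\}^n$. Every other node is a spin whose local field is $b$ times the sum of its children. The spin $x$, at level $T+1$, has local field $b\sum_ir_i+wz$. Successive levels are read at successive times.

Let $\mathcal S$ be the family of sets of tree nodes, leaves allowed, whose size is odd and at most $k$. Write $s_S$ for the product over $S$, and put $f_S^w(y)=E_w[x\,s_S\,|\,y]$.

**Lemma 1.** *For large $b$ there are $\delta>0$, numbers $\tau_S$, and laws $\nu^w_\xi$ of $y$, defined for $w\in W$ and continuous in $\xi\in[-\delta,\delta]^{\mathcal S}$, such that*
$$\sum_y\nu^w_\xi(y)f_S^w(y)=\tau_S+\xi_S\qquad(S\in\mathcal S).\tag{4}$$
*Each law is even, is pointwise at least half the uniform law, and is uniform on the leaves of any $k$ trees.*

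*Proof.* As $b\to\infty$, each tree spin becomes the majority of its children, and $x$ becomes the majority of $r_1,\dots,r_d$, for every $w$. We first work in this limit.

Consider $d$ trees, and a sum $F$ of functions that each involve at most $k$ of them. We claim that $F=0$ if $F$ vanishes whenever the majority of the roots is $+1$. Fix any input, and fix for each tree a reference input making its root $+1$. For $\zeta\in\{0,1\}^d$, give tree $i$ the fixed input if $\zeta_i=1$ and the reference input otherwise. Then $F$ is a multilinear polynomial in $\zeta$ of degree at most $k$, and it vanishes whenever $\sum_i\zeta_i\le k$. Its coefficients vanish by induction on their degree, which proves the claim.

The same holds for majority $-1$. Hence, for two such sums,
$$F+\mathrm{Maj}\cdot G=0\quad\Longrightarrow\quad F=G=0.\tag{5}$$

It follows, by induction on the height, that the products of at most $k$ distinct nodes of one tree are linearly independent. Indeed, (5) separates the terms containing the root from the others, and products of linearly independent families on disjoint variables are linearly independent. The latter fact extends the conclusion to the whole forest.

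Let $\mathcal V$ be the span of the functions of at most $k$ trees. Apply (5) to $x$, holding the tree of $z$ fixed. This shows that the functions $x\,s_S$ are linearly independent modulo $\mathcal V$. Let $\tau_S$ be their uniform averages.

For finite $b$, let $g_S^w$ be the projection of $f_S^w$ onto $\mathcal V^\perp$ under the uniform law. These functions are even, and their Gram matrix has an invertible limit as $b\to\infty$. Give $\nu_\xi^w$ the density $1+\sum_S\lambda_Sg_S^w$. Then (4) is a linear system with this Gram matrix. Its solution tends to zero as $b\to\infty$ and $\xi\to0$, which gives all the stated properties. ∎

Fix such a $b$. The conditional laws $K_w(x|y)$ are distinct for distinct $w$. To see this, set all leaves to $+1$ and then reverse those under $z$. The mean of $x$ drops by
$$E[z]\;E\Big[\tanh\Big(b\sum_i r_i+w\Big)-\tanh\Big(b\sum_i r_i-w\Big)\Big].$$
Here $E[z]>0$, so the drop is strictly increasing in $w$.

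The controller needs exact random sources.

**Lemma 2.** *Every strictly positive law $Q$ on $\{\pm1\}^L$ is the law of the second layer of a two-layer feed-forward network (1).*

*Proof.* List the configurations as $\omega^1,\dots,\omega^l$. Given a positive law $q$, take independent first-layer spins with $\Pr(e_j=1)=q_j/(q_j+\dots+q_l)$ for $j<l$, and put $e_l\equiv1$. Give output $i$ the local field $A\sum_j3^{-j}\omega_i^j(1+e_j)$.

As $A\to\infty$, the output is $\omega^j$ for the first $j$ with $e_j=1$. Its law $F_A(q)$ thus tends uniformly to $q$. For large $A$, the continuous map $q\mapsto Q+q-F_A(q)$ sends a small closed ball of laws around $Q$ into itself. Brouwer's theorem gives a $q$ with $F_A(q)=Q$. ∎

*The controller's rule.* Its parameters are an integer $M$, a gain $\beta$, and a vector $\xi^w\in[-\delta,\delta]^{\mathcal S}$ for each $w\in W$.

A *record* is a list of $M$ pairs $(y,x)$. Its estimate $\hat w\in W$ maximizes $\prod K_w(x|y)$, with ties broken in a fixed way.

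A *code* $c$ stores a leaf configuration and a record. Each stored bit is the product of its own block of more than $k+T+1$ code bits. Blocks for leaves have odd length, and blocks for the record have even length.

A *word* is a pair $(y,c)$, and an *address* is a pair $a=(x,c)$. Each address defines a law $Q_a$ on words:

1. Decode $c$. Append the stored leaves, paired with $x$, to the stored record, and drop its oldest entry.
2. Compute $\hat w$ from the new record, and draw $y$ from $\nu^{\hat w}_{\xi^{\hat w}}$.
3. Draw a uniformly random code storing $y$ and the new record.
4. Reverse each bit of the word independently with probability $e^{-\beta}$.

By a *column* of a word we mean either the leaves of one tree or a single code bit. Each $Q_a$ is strictly positive and has three further properties:

- (Q1) It is uniform on any $k$ columns.
- (Q2) It is invariant under reversal of the whole word.
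- (Q3) It is invariant under reversal of two code bits in one block.

*The wiring.* The spins form a ring of layers, each receiving input only from the preceding one. One passage around the ring is a *round*. Let $p$ be the number of address bits, and note that $p>T$.

The first two layers contain independent sources from Lemma 2. They produce one word with law $Q_a$ for each of the $2^p$ addresses.

Next come $p$ *stages* of two layers each. Stage $j$ pairs the words whose indices differ only in bit $j$, and replaces each pair by one word. Each pair has its own *mask* $\epsilon$, a spin with zero local field in the layer before the stage. Let $a_j$ be bit $j$ of the current address. For each bit position, with values $q^+$ and $q^-$ in the two words, the stage has eight *detectors* $u_{\alpha\sigma\eta}$, $\alpha,\sigma,\eta=\pm1$, with local fields
$$\beta(\alpha a_j+\sigma q^\alpha+\eta\epsilon-2).\tag{6}$$
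They feed an *output* spin with local field $\beta\tilde q$, where
$$\tilde q=\tfrac12\sum_{\alpha,\sigma,\eta}\sigma\eta\,u_{\alpha\sigma\eta}.\tag{7}$$

At $\beta=\infty$ exactly one detector is $+1$, and $\tilde q=\epsilon q^{a_j}$. At every $\beta$, relabeling the detectors gives three exact symmetries of the conditional law of $\tilde q$. It is reflected when $\epsilon$ is reversed. It is reflected when both $q^\pm$ are reversed. It is unchanged under $(a_j,q^+,q^-)\to(-a_j,q^-,q^+)$.

A *final stage* follows. Both of its input words are the one surviving word, and its address bit is a new fair coin. Its detectors occupy level $0$ of the core. Its code outputs lie at level $1$. It has no output spins for the leaves. Instead, the level-$1$ tree spins use the sums (7) in place of the $y_i$, which keeps their local fields linear. From now on a leaf in $s_S$ means this sum.

Lastly, $x$ and the code outputs form the next address. They travel to the stages of the next round along *wires*, in which each spin has local field $\beta$ times its predecessor. The layer after level $T+1$ is the first source layer.

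**Correlations of the construction.**— A spin in layer $\ell$ at time $t$ is influenced only by variables with the same value of $t-\ell$ modulo the length of the ring. We call these classes *threads*. Independent stationary threads form a stationary state of the network, and that state is unique. Correlations therefore factorize over threads, and we may study a single thread. A correlation of span at most $T$ meets it within a *window* of $T+1$ consecutive layers.

*Exact tuning.* Let $\Psi_S^w=\langle x\,s_S\rangle$ be the average within one round when $J_{xz}=w$. The addresses form a strictly positive Markov chain whose kernel is continuous in $\boldsymbol\xi=(\xi^w)_{w\in W}$. Hence $\Psi$ is continuous in $\boldsymbol\xi$. We claim that, for large $M$ and then large $\beta$,
$$|\Psi_S^w-\tau_S-\xi_S^w|\le\delta\qquad\text{for all }w,\ S,\ \boldsymbol\xi.\tag{8}$$

First put $\beta=\infty$, keeping $b$ fixed, and start from any address. By (Q2), the final word of each round has law $Q_a$, where $a$ is the current address. The record of round $M+1$ consists of the actual pairs $(y,x)$ of the first $M$ rounds.

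The kernels $K_w$ are distinct, and every law of $y$ is at least half the uniform law. So there is a $\gamma<1$, independent of $M$ and $\boldsymbol\xi$, such that in every round
$$E_w\Big[\sqrt{K_{w'}(x|y)/K_w(x|y)}\ \Big|\ \text{earlier rounds}\Big]\le\gamma\qquad(w'\ne w).$$
Markov's inequality gives $\Pr(\hat w\ne w)\le|W|\gamma^M$ in round $M+1$. By (4), the mean of $x\,s_S$ in that round is within $2|W|\gamma^M$ of $\tau_S+\xi_S^w$. Choose $M$ to make this bound smaller than both $\delta/2$ and $0.01$.

At finite $\beta$, these $M+1$ rounds can be coupled to the ideal ones. The coupling fails with a probability that tends to zero as $\beta\to\infty$, uniformly in $\boldsymbol\xi$ and the initial address. Since $|x\,s_S|\le4^k$, starting from the stationary law gives (8). For large $\beta$ the coupling also shows that the record stored at level $1$ yields $\hat w=w$ with probability at least $0.99$. This is the last claim of Theorem 2.

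By (8), the map $\boldsymbol\xi\mapsto\boldsymbol\xi-(\Psi-\tau)$ sends the cube of allowed $\boldsymbol\xi$ into itself. We choose a Brouwer fixed point and obtain
$$\langle x\,s_S\rangle=\tau_S\qquad\text{for all }w\in W,\ S\in\mathcal S.\tag{9}$$
All parameters except $J_{xz}$ are now fixed and are common to the networks being compared.

*Proof of (a).* We use three facts.

(A) Restrict the words entering any of the $p$ stages to $k$ given columns. They are then independent and identically distributed, are independent of the wires of the current address, and have a law that does not depend on $w$. The same holds for the one word entering the final stage. At the sources this is (Q1). It passes through each stage because reversing $a_j$ is equivalent to exchanging two independent, identically distributed inputs, and because different pairs use independent masks and noise.

(B) Any $k+T+1$ code outputs at level $1$ are independent fair coins, independent of the core in that round. Indeed, take a product of a nonempty subset of them. Reverse one of its bits, together with a bit of the same block outside the subset, in all source words. By (Q3) and the stage symmetries, this preserves the law, reverses the product and leaves the core unchanged.

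(C) The joint law of $x$ and any $k$ tree spins in one round does not depend on $w$. Products without $x$ involve at most $k$ columns, so (A) applies. Products $x\,s_S$ with $|S|$ odd are fixed by (9). Those with $|S|$ even have mean zero, because reversing the final mask reverses the whole core.

Now select at most $k$ spins in a window.

Suppose the window starts in one of the $p$ stages or at level $0$. It then ends before the new $x$ is produced. The selected spins are generated from at most $k$ columns of the words entering the starting stage, at most $k+T+1$ address wires, and independent masks and noise. The generating rule does not involve $w$. By (A), the columns are independent of the wires and have a law that does not depend on $w$. By (B) and (C) for the preceding round, the law of these wires does not depend on $w$ either.

Otherwise the window starts at one of the levels $1,\dots,T+1$ or in a source layer. Since $p>T$, it ends before the next final stage. The selected spins are generated from $x$, at most $k$ tree spins, at most $k+T+1$ code outputs, and independent sources, masks and noise. Again the rule does not involve $w$, and (B) and (C) apply. This proves (a).

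*Proof of (b).* Let $s'$ lie more than $T$ layers after $s$ in a thread. We use induction on their distance, with (a) as the base. There are five cases.

1. If $s'$ is a source spin, a mask or the coin, it is independent of $s$.
2. If $s'$ is a wire spin with predecessor $s''$, then $\langle ss'\rangle=\tanh\beta\,\langle ss''\rangle$.
3. If $s'$ is an output, reversing its mask gives $\langle ss'\rangle=0$.
4. If $s'$ is a detector, its inputs $q^\alpha$ and $\epsilon$ are independent fair coins given $s$ and $a_j$. For $q^\alpha$ this follows by reversing the preceding mask, or from (Q2) in the first stage. Hence $\langle ss'\rangle=c_0\langle s\rangle+c_1\langle sa_j\rangle$, with constants that do not depend on $w$.
5. If $s'$ is a core spin and $s$ precedes level $0$, reversing the final mask gives $\langle ss'\rangle=0$. If $s$ is that mask, we reverse the mask of stage $p$ instead.

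The only remaining possibility is that $s'=x$ and $s$ is a detector at level $0$. Reversing the final mask sends $\eta\to-\eta$ and $x\to-x$. Reversing the mask of stage $p$ sends $\sigma\to-\sigma$ and $x\to-x$. Reversing the coin sends $\alpha\to-\alpha$ and fixes $x$. Therefore
$$\langle x\,u_{\alpha\sigma\eta}\rangle=\tfrac14\,\sigma\eta\,\langle x\tilde q\rangle .$$
For leaf $i$, the last average is $\tau_{\{i\}}$ by (9). For a code bit, it is zero by (Q3). This completes the proof of Theorem 2. ∎

The spin $x$ has at most $2k+2$ inputs. By (3), any example of this kind with $k\ge2$ needs more than $k$, so this number has the optimal order of growth.

**Weak-coupling case.**— We now prove Theorem 3. Let $h=0$ and $\|J\|\le1/10$. Write $P$ for the transition operator, $\mathrm{Var}_{\mathbf s}$ for the variance after one step from $\mathbf s$, and $\mathbf s^j$ for $\mathbf s$ with spin $j$ reversed. Put
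$$\Gamma f(\mathbf s)=\tfrac14\sum_j[f(\mathbf s^j)-f(\mathbf s)]^2,\qquad\mu_i=\tanh\theta_i,$$
$$\Delta_{ij}=\mu_i(\mathbf s^j)-\mu_i(\mathbf s),\qquad\rho_{ij}=\Delta_{ij}\cosh\theta_i .$$
Taylor's formula and $|\tanh''|\le1/\cosh$ give
$$|\rho_{ij}+2J_{ij}s_j/\cosh\theta_i|\le2e^{1/5}J_{ij}^2 .$$
The rows and columns of $(J_{ij}^2)$ sum to at most $1/100$. Hence $\|\Delta\|\le\|\rho\|\le0.225$.

The likelihood ratios $L_j=P(\cdot|\mathbf s^j)/P(\cdot|\mathbf s)$ have covariances $\prod_i(1+\rho_{ij}\rho_{il})-1$. As a quadratic form, this matrix is at most $\sum_{n\ge1}(\rho^{\mathsf T}\rho)^{\circ n}/n!$, where $\circ$ denotes entrywise powers. Its norm is therefore at most $e^{\|\rho\|^2}-1<1/16$. Since $Pf(\mathbf s^j)-Pf(\mathbf s)=\mathrm{Cov}_{\mathbf s}(L_j,f)$, we get $\Gamma Pf\le\mathrm{Var}_{\mathbf s}f/64$.

The Efron-Stein inequality gives $\mathrm{Var}_{\mathbf s}f\le P\Gamma f$. Iterating the two bounds,
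$$\langle\mathrm{Var}_{\mathbf s}P^nf\rangle\le64^{-n}\langle\Gamma f\rangle.\tag{10}$$
Summing over $n\ge0$ and over $n\ge1$ bounds the stationary variances:
$$\mathrm{Var}f\le\kappa\langle\Gamma f\rangle,\qquad\mathrm{Var}\,Pf\le\tfrac1{63}\langle\Gamma f\rangle,\qquad\kappa=\tfrac{64}{63}.$$

For a unit vector $v$, apply these to $v\cdot\mathbf s$, and then to $(v\cdot\mathbf s)^2$, for which $\langle\Gamma f\rangle\le4\kappa$. We find
$$\tfrac{62}{63}\le\langle(v\cdot\mathbf s)^2\rangle\le\kappa,\qquad\langle(v\cdot\mu)^2\rangle\le\tfrac1{63},\qquad\langle(v\cdot\mathbf s)^4\rangle\le5\kappa^2.\tag{11}$$
The lower bound comes from the conditional variance $\sum_iv_i^2(1-\mu_i^2)$.

Now vary $J$ in a direction $V$ with $\|V\|_F=1$. We have $\sum_{ij}V_{ij}D_{ij}=\langle G\rangle$, where $G=\mu\cdot V\mathbf s$. Differentiating the stationarity equation gives
$$\partial_V\langle G\rangle=I+\sum_{n\ge0}\langle\mathrm{Cov}_{\mathbf s}(Z,P^nG)\rangle.\tag{12}$$
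Here $Z=\sum_i(V\mathbf s)_i(s_i'-\mu_i)$ is the score of the step $\mathbf s\to\mathbf s'$, and
$$I=\langle\mathrm{Var}_{\mathbf s}Z\rangle=\sum_i\langle(1-\mu_i^2)(V\mathbf s)_i^2\rangle\ge\tfrac{62}{63}-\tfrac{5\kappa^2}{100}>0.93 .$$
This bound uses $\mu_i^2\le\theta_i^2$, the Cauchy-Schwarz inequality and (11).

Furthermore,
$$\tfrac12[G(\mathbf s^j)-G(\mathbf s)]=\tfrac12(\Delta^{\mathsf T}V\mathbf s)_j-s_j(V^{\mathsf T}\mu)_j-s_j\sum_i\Delta_{ij}V_{ij}.$$
Thus $\langle\Gamma G\rangle^{1/2}\le0.1125\sqrt\kappa+63^{-1/2}+0.225<0.47$. By (10) and (12),
$$\partial_V\langle G\rangle\ge I-\tfrac87(0.47)\sqrt I>\tfrac25 .$$

The segment from $J'$ to $J$ stays in the ball $\|J\|\le1/10$. Integrating along it gives
$$\sum_{ij}(J-J')_{ij}(D-D')_{ij}\ge\tfrac25\|J-J'\|_F^2 ,$$
and Theorem 3 follows by the Cauchy-Schwarz inequality. ∎

**Discussion.**— No resummation of the expansion behind the nMF and TAP rules can be exact for all networks, because the function it would compute does not exist. This remains true if the rule is given all cross-correlograms, together with all correlations up to a fixed order and span. The examples are finely tuned and strongly coupled, and those of Theorem 2 are very large. They do not contradict the accuracy of mean field inversion for large random networks [1,2].

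The closest earlier ambiguity that we know for this model is that of Dettmer, Nguyen and Berg [4]. They observe that equal-time pair correlations are too few to fix asymmetric couplings, and they reconstruct from three-point functions. Here the data include delays and outnumber the parameters. In equilibrium, the obstacle to using low-order moments is computational [5], and higher moments help to overcome it [6]. In our examples the information is absent from the moments.

For spiking networks, Wakhloo and Mizera [7] show that a large-$N$ covariance formula has a unique inverse under causality, stability and diagonal noise. Exact second-order ambiguities are known for Hawkes processes with a latent common signal [8], and for circuits with groups of neurons that are never recorded together [9]. The latter uses the same reversal of a group of units as (2). In our case everything is recorded, and the dynamics itself makes the cross-correlations vanish.

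Several ingredients come from other fields. It is known in causal inference that regulation can cancel the correlation across a real link [10]. Hiding information from a bounded number of probes is the idea of private circuits and bounded indistinguishability [11]. The argument for (5) is the one used for the algebraic immunity of the majority function [12]. Lemma 2 is an exact form of universal approximation by sigmoid belief networks [13], and (10) is a gradient estimate of Bakry-Émery type [14].

Two questions remain open. We do not know whether correlations of some fixed order above two, taken at *all* delays, determine every network. Nor do we know whether $m$, $C$ and $D$ determine almost every network at strong coupling.
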